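# QUADRATIC VARIATION OF THE VELOCITY OF OPTIMAL TRAJECTORIES IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumas and Santambrogio proved Lipschitz regularity in time for the curve of probability densities which minimizes its $L^1$ length plus a uniformly convex congestion cost $f$ and a time-dependent potential $V$. We ask how regular the velocity of this curve is. In the Euclidean version of the problem, with a smooth cost, it has bounded variation. For densities we prove that it has finite *quadratic* variation in $L^1$, provided that $\partial_tV$ is bounded, $\partial_t^2V$ is a finite measure and $1/f''$ has bounded variation. The exponent $2$ is optimal: for quadratic congestion there is a $C^\infty$ potential for which the speed has infinite $q$-variation for every $q<2$.

## 1. Introduction

This paper concerns the second-order regularity in time of a variational problem introduced by Dumas and Santambrogio in [2]. It comes from a Mean Field Game in which the agents stay at rest, except for moves for which they pay a fixed price (see also [3]). Their density $\rho$ minimizes

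$$
(1)\qquad \mathcal F(\rho):=\lambda\,TV(\rho)+\int_0^T\!\!\int_\Omega\big(f(\rho)+V\rho\big)\,dx\,dt+\psi_0(\rho(0^+))+\psi_T(\rho(T^-))
$$

among curves of probability densities. Here $\Omega\subset\mathbb R^d$ is a bounded open set of unit volume, $\lambda>0$, and $TV(\rho)$ is the length of the curve in $L^1(\Omega)$ on $(0,T)$. Throughout, $\|\cdot\|$ is the norm of $L^1(\Omega)$. The speed $\|\dot\rho(t)\|$ is twice the mass of agents who move per unit time.

It is proven in [2] that the minimizer is Lipschitz in time with values in $L^2(\Omega)$. For the related denoising problem for curves in $\mathbb R^d$, local bounds on the velocity are due to Giacomelli and Łasica [4] and, for arbitrary norms, to Grochulska and Łasica [6]. These results bound the size of the velocity. Our question is how much it can oscillate.

The velocity need not be continuous, as the periodic example of [2, Section 2] shows. The natural guess is that it has bounded variation when the data are smooth. Indeed, the dual problem is of obstacle type, with $\dot\rho$ as the reaction of the obstacle, and in the scalar obstacle problem the reaction is locally BV by a theorem of Brezis and Kinderlehrer [1].

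This guess is correct in the Euclidean setting and false for (1). For a function $v$ of time with values in a normed space $X$, set

$$
\operatorname{Var}_q(v;X):=\sup_{t_0<\dots<t_n}\sum_{i=1}^n\|v(t_i)-v(t_{i-1})\|_X^q .
$$

Suppose that $\partial_tV$ is bounded, $\partial_t^2V$ is a finite measure, $1/f''$ is positive and of bounded variation, and the penalizations are convex and $\lambda$-Lipschitz. We prove that $\rho$ has one-sided derivatives at every time, and that

$$
\operatorname{Var}_1\big(\|\dot\rho\|\,\dot\rho\,;L^1\big)<\infty,\qquad \operatorname{Var}_{2r}(\dot\rho;L^r)<\infty\quad(1\le r<\infty).
$$

In particular, the *square* of the speed is BV. For $f(\rho)=\rho^2/2$ we then construct one $C^\infty$ potential for which none of the exponents $2r$ can be lowered. In this example $\partial_t^2\rho$ is not a finite measure. To our knowledge, no second-order estimate for (1) was known.

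The difficulty comes from the mass constraint. Formally, at each point either the density is at rest or the running cost $f'(\rho)+V$ equals a common level $c(t)$. Whenever one region starts or stops moving, $c'$ jumps, and so does the velocity in all the other moving regions. The scalar argument would need a bound on $c''$, which is itself unknown. We use instead the Gini mean difference of the running cost,

$$
\iint\big|(f'(\rho)+V)(t,x)-(f'(\rho)+V)(t,x')\big|\,dx\,dx',
$$

which does not see $c$. With suitable weights, this quantity is convex in time up to integrable errors. Each change of velocity contributes to its second derivative in proportion to its size *times the size of the moving set*. This product is the source of the exponent $2$. Summing over pairs in this way is reminiscent of Glimm's interaction potential [5]. Discrete second time derivatives of auxiliary functionals were used for variational Mean Field Games by Lavenant and Santambrogio [7].

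Section 2 treats the Euclidean problem by a one-dimensional argument in the spirit of [1]. Section 3 proves the estimate in $L^1$ through a discretization in time, and Section 4 contains the counterexample.

## 2. Second-order regularity in the Euclidean setting

We start from the problem

$$
(2)\qquad \min\Big\{TV(\gamma)+\int_0^1F(t,\gamma(t))\,dt+\psi_0(\gamma(0^+))+\psi_1(\gamma(1^-))\;:\;\gamma\in BV([0,1];\mathbb R^d)\Big\}.
$$

We assume that $F\in C^2$, $D^2_{xx}F\ge c_0I$ with $c_0>0$, $\partial_t\nabla_xF$ is bounded, and $\psi_0,\psi_1$ are $1$-Lipschitz. The minimizer $\gamma$ constructed in [2, Proposition 2.2] is Lipschitz.

**Proposition 2.1.** *If moreover $F\in C^3$, then $\gamma'$ has bounded variation.*

*Proof.* In [2], $\gamma$ is the uniform limit of equi-Lipschitz curves $\gamma_\varepsilon$ solving $z_\varepsilon'=\nabla_xF(t,\gamma_\varepsilon)$, where
$$z_\varepsilon=\frac{\gamma_\varepsilon'}{\sqrt{\varepsilon^2+|\gamma_\varepsilon'|^2}}+\varepsilon\gamma_\varepsilon' .$$
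Along a subsequence $z_\varepsilon\to z$ uniformly, with $|z|\le1$ and $z'=\nabla_xF(t,\gamma)$. From $z_\varepsilon\cdot\gamma_\varepsilon'\ge|\gamma_\varepsilon'|-\varepsilon$ we get $\int z\cdot\gamma'\ge\int|\gamma'|$. Hence $\gamma'=|\gamma'|z$ a.e.

The function $y:=z\cdot z'$ is Lipschitz and vanishes at the interior times where $|z|=1$. It satisfies $y'=A+|\gamma'|H$, where
$$A:=|z'|^2+z\cdot\partial_t\nabla_xF(t,\gamma),\qquad H:=z\cdot D_{xx}^2F(t,\gamma)z$$
are Lipschitz. We have $\gamma'=0$ a.e. on $\{y\ne0\}$ and $y'=0$ a.e. on $\{y=0\}$, so that
$$\gamma'=-\frac{A\,\mathbb 1_{\{y=0\}}}{\max\{H,c_0\}}\,z\quad\text{a.e.}$$

Let $(a,b)$ be a component of $\{y\neq0\}$ with $0<a<b<1$. Then $\int_a^bA=0$, so $A$ vanishes somewhere in $(a,b)$. The total variation of $A\mathbb 1_{(a,b)}$ is therefore at most $2\int_a^b|A'|$. At most two components touch the boundary. Summing, we see that $A\mathbb 1_{\{y\ne0\}}$ is BV, and the claim follows. $\square$

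## 3. Second-order regularity in the $L^1$ setting

We minimize (1) over the curves $\rho\in BV([0,T];L^1(\Omega))\cap L^2((0,T)\times\Omega)$ of probability densities, under the following assumptions.

- **(H1)** $f\in C([0,\infty))\cap C^2((0,\infty))$, $f''>0$, and $1/f''$ has bounded variation. We set $B:=(1/f'')(0^+)+TV(1/f'')$, so that $f''\ge1/B$.
- **(H2)** $V$ and $\partial_tV$ are bounded, and $\partial_t^2V$ is a finite measure on $(0,T)\times\Omega$, of total variation $\Lambda$. We fix $L>0$ such that $t\mapsto V(t,x)-V(t,x')$ is $L$-Lipschitz for all $x,x'$.
- **(H3)** $\psi_0$ and $\psi_T$ are convex and $\lambda$-Lipschitz on $L^1(\Omega)$.

Assumption (H1) holds whenever $f''$ is monotone and bounded below by a positive constant. For $f(\rho)=\rho^2/2$ we have $B=1$. Assumption (H3) covers the penalizations of [2], including $\lambda\|\rho-m_0\|$, which encodes a Dirichlet condition. The density is allowed to vanish.

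Extend $f$ by $+\infty$ on $(-\infty,0)$ and let $R:=(f^*)'$. We take $R'(p)=1/f''(R(p))$ for $p>f'(0^+)$, and $R'(p)=0$ otherwise. Then $0\le R'\le B$, and $R'$ has total variation at most $B$. We also set
$$\nu:=1+T\sqrt{L/\lambda}.$$

**Approximations.** Let $\tau=T/K\le1$, and let $V_k$ be the mean of $V$ over $I_k:=((k-1)\tau,k\tau)$, for $1\le k\le K$. Writing $\Delta^2V_k:=V_{k+1}-2V_k+V_{k-1}$, we have

$$
(3)\qquad \operatorname{osc}(V_{k+1}-V_k)\le L\tau,\qquad\sum_{k=2}^{K-1}\|\Delta^2V_k\|\le\tau\Lambda .
$$

Let $f_\tau$ be the Moreau envelope of $f$, whose derivative is the inverse of $R_\tau(p):=R(p)+\tau p$. It increases to $f$ as $\tau\downarrow0$. It satisfies $1/M\le f_\tau''\le1/\tau$, where $M:=B+\tau$. We minimize

$$
\mathcal F_\tau:=\lambda\sum_{k=1}^{K-1}\|\rho_{k+1}-\rho_k\|+\tau\sum_{k=1}^K\int_\Omega\big(f_\tau(\rho_k)+V_k\rho_k\big)+\psi_0(\rho_1)+\psi_T(\rho_K)
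$$

over $\rho_1,\dots,\rho_K\in L^2(\Omega)$ with unit integrals. This functional is continuous and uniformly convex, so it has a unique minimizer. Set $p_k:=f_\tau'(\rho_k)$ and $\pi_k:=p_{k+1}-p_k$. Then

$$
d_k:=\rho_{k+1}-\rho_k=m_k\pi_k,\qquad m_k:=\int_0^1R_\tau'(p_k+s\pi_k)\,ds\in(0,M].
$$

The sum rule for subdifferentials gives constants $c_k$ and functions $z_0,\dots,z_K$ such that

$$
(4)\qquad y_k:=p_k+V_k-c_k=\frac{z_k-z_{k-1}}\tau,\qquad|z_k|\le\lambda,\qquad z_k=\lambda\operatorname{sign}\pi_k\ \text{ on }\{\pi_k\ne0\}.
$$

Here $z_0$ and $-z_K$ are subgradients of $\psi_0$ and $\psi_T$. Whenever the indices make sense, (4) implies

$$
(5)\qquad \pi_{k-1}\le0\le\pi_k\ \text{ on }\{y_k>0\},\qquad \pi_k\le0\le\pi_{k-1}\ \text{ on }\{y_k<0\}.
$$

Since $\int d_k=0$, after discarding a null set we may assume that these relations hold everywhere, and that each $\pi_k$ either vanishes identically or takes both signs.

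**Lemma 3.1.** *We have $|\pi_k|\le L\tau$, $\operatorname{osc}(y_{k+1}-y_k)\le2L\tau$, and $\sum_{k=2}^{K-1}|m_k-m_{k-1}|\le\nu B$.*

*Proof.* Suppose $\pi_k(x)>0>\pi_k(x')$. By (5),
$$(y_{k+1}-y_k)(x)\le0\le(y_{k+1}-y_k)(x').$$
By (3) and (4), this gives $\pi_k(x)-\pi_k(x')\le L\tau$. Hence $\operatorname{osc}\pi_k\le L\tau$, and the first two claims follow.

Next suppose $\pi_j(x)>0>\pi_{j+n}(x)$ with $n\ge1$. Choose $x'$ with $\pi_j(x')<0$, and set $w_i:=z_i(x)-z_i(x')$. Then $w_j=2\lambda\ge w_{j-1}$ and $w_{j+n}\le0$. Moreover $|w_{i+1}-2w_i+w_{i-1}|\le2L\tau^2$. Consequently
$$0\ge2\lambda-L\tau^2n(n+1),$$
and so $n\tau\ge\sqrt{\lambda/L}$. The same holds for the opposite change of sign.

The piecewise affine interpolation of $k\mapsto p_k(x)$ thus has at most $\nu$ intervals of monotonicity. Its composition with $R'$ has total variation at most $\nu B$. For fixed $s$, the numbers $p_k(x)+s\pi_k(x)$ are successive values of this interpolation. Integrating in $s$ proves the last claim. $\square$

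Let $\rho^\tau$ be the curve which equals $\rho_k$ at the midpoint of $I_k$, is affine between consecutive midpoints, and is constant on the two remaining half-intervals.

**Lemma 3.2.** *Problem (1) has a unique minimizer $\rho$. It satisfies $|\partial_t\rho|\le BL$, and $\rho^\tau\to\rho$ strongly in $L^2((0,T)\times\Omega)$.*

*Proof.* Let $\sigma$ be admissible and let $\sigma_k$ be its mean over $I_k$. Averaging does not increase the length, and the congestion term is controlled by Jensen's inequality and $f_\tau\le f$. Moreover $\sigma_1\to\sigma(0^+)$ and $\sigma_K\to\sigma(T^-)$ in $L^1$. Hence

$$
(6)\qquad\limsup_{\tau\to0}\mathcal F_\tau(\sigma_1,\dots,\sigma_K)\le\mathcal F(\sigma).
$$

Lemma 3.1 gives $|\partial_t\rho^\tau|\le ML$. The function $f_\tau\ge f_1$ grows quadratically, and the other terms of $\mathcal F_\tau$ grow at most linearly. So (6) with $\sigma=1$ bounds $\rho^\tau(t)$ in $L^2(\Omega)$, uniformly in $t$ and $\tau$. Along a subsequence, $\rho^\tau(t)\rightharpoonup\rho(t)$ for every $t$, and $|\partial_t\rho|\le BL$.

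We use weak lower semicontinuity and $f_\tau\ge f_{\tau_0}$ for $\tau\le\tau_0$, and then let $\tau_0\downarrow0$. This gives $\rho\ge0$ and $\mathcal F(\rho)\le\liminf\min\mathcal F_\tau$. By (6), $\rho$ is a minimizer, and it is unique by strict convexity.

Finally, take $\sigma=\rho$. Uniform convexity gives
$$\frac\tau{2M}\sum_k\|\rho_k-\sigma_k\|_{L^2}^2\le\mathcal F_\tau(\sigma_1,\dots,\sigma_K)-\min\mathcal F_\tau\longrightarrow0,$$
which proves the strong convergence. $\square$

The next lemma is the heart of the proof. For a finite positive measure $\mu$ on $\Omega$, write $\|\cdot\|_\mu$ for the norm of $L^1(\mu)$, and define
$$G_\mu(y):=\iint|y(x)-y(x')|\,d\mu(x)\,d\mu(x').$$

**Lemma 3.3.** *Let $y,a,b\in L^1(\mu)$ with $|a|,|b|\le A/2$, where $A>0$. Suppose that $a\le0\le b$ on $\{y>0\}$ and $b\le0\le a$ on $\{y<0\}$. Then $e:=b-a$ satisfies*

$$
G_\mu(y+e)-G_\mu(y)\ \ge\ \frac1{2A}\big(\|a\|_\mu+\|b\|_\mu\big)\|e\|_\mu-2\mu(\Omega)\Big|\int e\,d\mu\Big|.
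$$

*Proof.* Let $Z:=\{y=0\}$ and $\bar e:=\int e\,d\mu$. Denote by $E_+,E_-,E_0$ the integrals of $|e|$ over $\{y>0\}$, $\{y<0\}$ and $Z$. Set $E_1:=E_++E_-$ and $E:=E_0+E_1$. With the convention $\operatorname{sign}0=0$, define the rank function
$$\operatorname{rk}(x):=\int\operatorname{sign}\big(y(x)-y(x')\big)\,d\mu(x').$$
We use the convexity of the absolute value for the pairs outside $Z\times Z$, and obtain

$$
(7)\qquad G_\mu(y+e)-G_\mu(y)\ge2\int e\operatorname{rk}\,d\mu+\iint_{Z\times Z}|e(x)-e(x')|\,d\mu\,d\mu .
$$

On $Z$ the rank equals $r_0:=\mu(\{y<0\})-\mu(\{y>0\})$. On $\{y>0\}$ we have $0\le e\le A$ and
$$\operatorname{rk}(x)-r_0=\mu(Z)+\int_{\{y>0\}}\big(1+\operatorname{sign}(y(x)-y(x'))\big)\,d\mu(x').$$
The last integrand is nonnegative, so we may bound it from below by inserting the factor $e(x')/A$. We then integrate against $e(x)\,d\mu(x)$. The antisymmetric part cancels, and we find
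$$\int_{\{y>0\}}e\,(\operatorname{rk}-r_0)\,d\mu\ge\mu(Z)E_++\frac{E_+^2}A .$$
The same argument applies on $\{y<0\}$. Therefore
$$2\int e\operatorname{rk}\,d\mu\ge2r_0\bar e+2\mu(Z)E_1+\frac{E_1^2}A.$$

The last term of (7) is at least
$$\int_Z\Big|\mu(Z)e(x)-\int_Ze\,d\mu\Big|\,d\mu(x)\ge\mu(Z)\big(E_0-E_1-|\bar e|\big).$$
Since $2|r_0|+\mu(Z)\le2\mu(\Omega)$, we have proven
$$G_\mu(y+e)-G_\mu(y)\ge\mu(Z)E+\frac{E_1^2}A-2\mu(\Omega)|\bar e|.$$

Outside $Z$ we have $|a|+|b|=|e|$. Thus $\|a\|_\mu+\|b\|_\mu\le A\mu(Z)+E_1$. We also have $E_0\le A\mu(Z)$. It follows that
$$(\|a\|_\mu+\|b\|_\mu)E\le A\mu(Z)E+E_0E_1+E_1^2\le2A\Big(\mu(Z)E+\frac{E_1^2}A\Big),$$
which concludes the proof. $\square$

**Theorem 3.4.** *Suppose (H1)–(H3). As a curve in $L^1(\Omega)$, the minimizer of (1) has a right derivative $\dot\rho(t)$ at every $t\in[0,T)$ and a left derivative at every $t\in(0,T]$. Moreover,*

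$$
(8)\qquad\operatorname{Var}_1\big(\|\dot\rho\|\,\dot\rho\,;L^1\big)\le C_*:=B^2L\,(42\,\nu L+8\Lambda).
$$

*In particular, $\|\dot\rho\|^2$ has bounded variation, and $\dot\rho$ has bounded variation on every interval where the speed is bounded away from zero. For every $r\in[1,\infty)$,*

$$
(9)\qquad\operatorname{Var}_{2r}(\dot\rho;L^r)\le3\,(2BL)^{2r-2}\,C_* .
$$

*Proof.* **Step 1.** Set $J(v):=\|v\|v$. We claim that

$$
(10)\qquad\tfrac13\|v-w\|^2\le\tfrac23\max\{\|v\|,\|w\|\}\,\|v-w\|\le\|J(v)-J(w)\|\le(\|v\|+\|w\|)\,\|v-w\| .
$$

The first inequality is the triangle inequality. For the others, suppose $\|v\|\ge\|w\|$ and write
$$J(v)-J(w)=\|v\|(v-w)+(\|v\|-\|w\|)w.$$
This gives the upper bound. The lower bound follows because the last term has norm at most $\frac12(\|v\|^2-\|w\|^2)\le\frac12\|J(v)-J(w)\|$.

**Step 2.** We prove a discrete convexity inequality. Let $G_k:=G_{m_kdx}$. This is a seminorm which vanishes on constants, and $G_k(\varphi)\le2M^2\|\varphi\|$. For $2\le k\le K-1$, set
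$$\tilde d_k:=m_k\pi_{k-1},\qquad\omega_k:=\|m_k-m_{k-1}\|,\qquad Q_k:=(\|d_k\|+\|\tilde d_k\|)\,\|d_k-\tilde d_k\|.$$
By Lemma 3.1,

$$
(11)\qquad\|\tilde d_k-d_{k-1}\|\le L\tau\,\omega_k,\qquad\sum_k\omega_k\le\nu M .
$$

Since $\int d_k=\int d_{k-1}=0$, we also have $|\int(d_k-\tilde d_k)|\le L\tau\omega_k$.

Up to an additive constant,
$$y_{k+1}+y_{k-1}=2y_k+(\pi_k-\pi_{k-1})+\Delta^2V_k.$$
By (5), Lemma 3.3 applies with $\mu=m_k\,dx$, $y=2y_k$, $a=\pi_{k-1}$, $b=\pi_k$ and $A=2L\tau$. Together with the triangle inequality for $G_k$, it gives

$$
(12)\qquad G_k(y_{k+1})-2G_k(y_k)+G_k(y_{k-1})\ge\frac{Q_k}{4L\tau}-2ML\tau\,\omega_k-2M^2\|\Delta^2V_k\| .
$$

**Step 3.** We sum over $k$. Let $D_k:=G_k(y_{k+1})-G_k(y_k)$. Since $\operatorname{osc}(y_{k+1}-y_k)\le2L\tau$, we have $|D_k|\le2M^2L\tau$. For the same reason,
$$\big|G_k(y_k)-G_k(y_{k-1})-D_{k-1}\big|\le2L\tau\iint\big|m_k(x)m_k(x')-m_{k-1}(x)m_{k-1}(x')\big|\le4ML\tau\,\omega_k.$$
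So the left-hand side of (12) is at most $D_k-D_{k-1}+4ML\tau\omega_k$. Summing, and using (3) and (11), we get
$$\sum_kQ_k\le\tau^2M^2L\,(16L+24\nu L+8\Lambda).$$

By (10) and (11), $\|J(d_k)-J(d_{k-1})\|\le Q_k+2ML^2\tau^2\omega_k$. Since $\nu\ge1$, the discrete velocities $v_k:=d_k/\tau$ satisfy

$$
(13)\qquad\sum_{k=2}^{K-1}\|J(v_k)-J(v_{k-1})\|\le C_\tau:=M^2L\,(42\nu L+8\Lambda),
$$

and $C_\tau\to C_*$.

**Step 4.** We pass to the limit. Let $v^\tau:=\partial_t\rho^\tau$ and $0<a<b<T$. For small $\tau$, (10) and (13) give
$$\int_a^{b-h}\|v^\tau(t+s)-v^\tau(t)\|^2\,dt\le3hC_\tau\qquad(0\le s\le h).$$
Averaging in $s$, we see that $v^\tau$ is at distance at most $\sqrt{3hC_\tau}$ from $(\rho^\tau(\cdot+h)-\rho^\tau)/h$ in $L^2((a,b-h);L^1)$. For fixed $h$, these difference quotients converge strongly by Lemma 3.2. Hence $v^\tau$ is Cauchy in $L^2_{\rm loc}((0,T);L^1)$, and its limit is $v:=\partial_t\rho$.

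Along a subsequence, $v^\tau(t)\to v(t)$ in $L^1$ for all $t$ in a set $S$ of full measure. By (13), the variation of $J(v)$ on $S$ is at most $C_*$. By (10), $v$ has one-sided limits along $S$ at every time. Since $\rho(t)-\rho(s)=\int_s^tv$, these limits are the one-sided derivatives of $\rho$. Approximating the points of any partition from the right gives (8).

The remaining claims follow from (10), from $\|J(v)\|=\|v\|^2$, and from $\|\varphi\|_{L^r}^{2r}\le\|\varphi\|_{L^\infty}^{2r-2}\|\varphi\|^2$ together with $|\dot\rho|\le BL$. $\square$

## 4. Optimality of the exponent

The example is built from a block with $N$ regions of departure and $N$ regions of arrival, each of volume of order $1/N$. Every region of departure sends mass, briefly, to every region of arrival, one pair at a time. This produces $N^2$ oscillations of the speed, each of size $1/N$. We must obtain them with bounds on the potential which do not depend on $N$.

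Fix two disjoint closed cubes $Q^+,Q^-\subset\Omega$ which are translates of each other, and call their volume $|Q|$. Fix $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ with $\chi=1$ on $Q^+$ and $\chi=0$ on $Q^-$.

**Lemma 4.1.** *For each $k$ there is a constant $C_k\ge1$ with the following property. For every $N$ there exist functions $W^+,W^-,b$ on $\mathbb R\times\overline\Omega$, bounded by $1$ and compactly supported in $\{|t|<1/2\}$, such that:*

*(i) $W^+(t,x)\le W^-(t,x')$ for all $t,x,x'$, with equality if $b(t,x)>0>b(t,x')$;*

*(ii) $\int_\Omega b(t,\cdot)=0$, $\{b>0\}\subset\mathbb R\times Q^+$, and $\{b<0\}\subset\mathbb R\times Q^-$;*

*(iii) $W:=\chi W^++(1-\chi)W^-$ is $C^{1,1}$ in $t$, and $\partial_t^2W=b+\Theta$ with $\Theta\in C^\infty$ and $\|\Theta\|_{C^k}\le C_k$;*

*(iv) there are $N^2$ intervals, separated by intervals where $b=0$, on which $\|b(t,\cdot)\|_{L^r}^r\ge|Q|/N$ for every $r\ge1$.*

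*Proof.* **Step 1.** We define the functions. Cut each cube $Q^\pm$ into $N$ congruent slabs. In the $i$-th slab choose smooth compactly supported functions $\varphi_i^\pm,\beta_i^\pm$ with values in $[0,1]$, such that $\varphi_i^\pm=1$ on $\operatorname{spt}\beta_i^\pm$. We require all the $\beta_i^\pm$ to be translates of one function, which equals $1$ on a set of volume at least $|Q|/(2N)$.

Fix $\zeta\in C_c^\infty((-\frac12,\frac12);[0,1])$ with $\zeta=1$ on $[-\frac14,\frac14]$. Take small positive parameters with
$$(N+1)\varepsilon\le\tfrac14,\qquad(N+1)\eta\le\tfrac\varepsilon4,\qquad\delta\le\tfrac\eta8.$$
For $0\le i,j\le N$, set $t_{ij}:=j\varepsilon+i\eta$ and
$$P_j(t):=(t-j\varepsilon)^2,\qquad\theta_i(t):=\sum_{j=1}^N\zeta\Big(\frac{t-j\varepsilon}\varepsilon\Big)\big[P_j(t)-(t-t_{ij})^2\big].$$
The bracket equals $2i\eta(t-j\varepsilon)-i^2\eta^2$, the tangent line to $P_j$ at $t_{ij}$. In particular $\theta_0=0$.

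To turn each tangency into an interval of contact we use, for $a\ge0$,
$$g(s,a):=\tfrac12s^2-\tfrac12(|s|-a)_+^2,\qquad h_{ij}(t,a):=\zeta\Big(\frac{t-t_{ij}}\eta\Big)\,g(t-t_{ij},a).$$
Note that $0\le g\le s^2/2$, $g(s,0)=0$ and $\partial_s^2g=\mathbb 1_{\{|s|<a\}}$. With all sums running from $1$ to $N$, define

$$
\begin{aligned}
W^+&:=\sum_i\varphi_i^+(x)\,\theta_i(t)+\sum_{i,j}h_{ij}\big(t,\delta\beta_i^+(x)\big),\\
W^-&:=\zeta(t)\Big[P_0+\sum_j\varphi_j^-(x)(P_j-P_0)\Big]-\sum_{i,j}h_{ij}\big(t,\delta\beta_j^-(x)\big),\\
b&:=\sum_{i,j}\Big(\mathbb 1_{\{|t-t_{ij}|<\delta\beta_i^+(x)\}}-\mathbb 1_{\{|t-t_{ij}|<\delta\beta_j^-(x)\}}\Big).
\end{aligned}
$$

These functions are bounded by $1$ if the parameters are small. Property (ii) holds because the $\beta_i^\pm$ are translates of each other. Property (iv) holds on the intervals $|t-t_{ij}|<\delta$.

**Step 2.** We prove (i). Let $P:=\min_{0\le j\le N}P_j$. Wherever $\theta_i\neq0$ we have $|t-j\varepsilon|<\varepsilon/2$ for some $j\ge1$, hence $P=P_j$ and $\zeta(t)=1$. It follows that $\theta_i\le\zeta P$ everywhere.

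Outside the disjoint windows $|t-t_{ij}|<\eta/2$, $i,j\ge1$, the terms $h_{ij}$ vanish. There $W^+$ is a convex combination of the $\theta_i$, and $W^-$ is a convex combination of the $\zeta P_j$. Thus $W^+\le\zeta P\le W^-$.

Now let $s:=t-t_{ij}$ satisfy $|s|<\eta/2$. Then $|t-j\varepsilon|\le\varepsilon/4$, so for every $0\le i'\le N$,
$$\theta_{i'}=P-(t-t_{i'j})^2\le P-s^2,$$
with equality for $i'=i$. Since $0\le h_{ij}\le s^2/2$, we get
$$W^+(t,x)\le P(t)-\tfrac12s^2\le W^-(t,x').$$
The first inequality is an equality if $|s|<\delta\beta_i^+(x)$, and the second if $|s|<\delta\beta_j^-(x')$. This proves (i).

**Step 3.** We prove (iii). For $0\le a\le\delta$ and $s=t-t_{ij}$,
$$\partial_t^2h_{ij}(t,a)=\mathbb 1_{\{|s|<a\}}+\partial_s^2\Big[\big(\zeta(s/\eta)-1\big)\big(a|s|-\tfrac12a^2\big)\Big].$$
The last term is smooth, is supported in $\eta/4\le|s|\le\eta/2$, and is a polynomial in $a$ without constant term. Hence $\Theta:=\partial_t^2W-b$ is smooth. It is the sum of the fixed function $(1-\chi)(\zeta P_0)''$ and of three groups of terms:

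- the terms $\varphi_j^-\,(\zeta(P_j-P_0))''$, which tend to $0$ in $C^k$ as $\varepsilon\to0$;
- the terms $\varphi_i^+\theta_i''$, which tend to $0$ in $C^k$ as $\eta\to0$, for fixed $\varepsilon$;
- the remainders coming from the $h_{ij}$, which tend to $0$ in $C^k$ as $\delta\to0$, for fixed $\eta$.

Given $N$, we choose $\varepsilon$, then $\eta$, then $\delta$. This gives (iii) with $C_k:=1+\|(1-\chi)(\zeta P_0)''\|_{C^k}$. $\square$

**Theorem 4.2.** *Let $T,\lambda>0$, $f(\rho)=\rho^2/2$, $\psi_0(\rho)=\lambda\|\rho-1\|$ and $\psi_T=0$. There exists $V\in C^\infty([0,T]\times\overline\Omega)$ such that the minimizer of (1) satisfies $\rho(0)=1$, $\rho\ge1/2$, and*
$$\operatorname{Var}_q\big(\|\dot\rho\|_{L^r};\mathbb R\big)=+\infty\qquad\text{for all } r\in[1,\infty)\text{ and } 0<q<2r .$$
*Moreover, given a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(s)/s^2\to\infty$ as $s\to0$, one can choose $V$ so that*
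$$\sup_{t_0<\dots<t_n}\sum_i\Phi\Big(\big|\,\|\dot\rho(t_i)\|-\|\dot\rho(t_{i-1})\|\,\big|\Big)=+\infty .$$

*Proof.* **Step 1.** We glue infinitely many blocks. Choose disjoint intervals in $[T/3,2T/3]$, with centers $s_n$ and lengths $\ell_n\le1$, for $n\ge1$. Set
$$\kappa_n:=2^{-n}\min\{\lambda,\ 1/T,\ \ell_n^n/C_n\}.$$
These amplitudes do not depend on the sizes $N_n$ of the blocks, which we choose last.

Let $W_n,b_n,\Theta_n$ be given by Lemma 4.1 with $k=n$ and $N=N_n$, and evaluated at $((t-s_n)/\ell_n,x)$. Take $\xi\in C_c^\infty((0,T);[0,1])$ with $\xi=1$ on $[T/3,2T/3]$, and define

$$
\begin{aligned}
z&:=\lambda\,\xi(t)\,(2\chi-1)+\sum_n\kappa_n\ell_n^2\,W_n,\\
\rho&:=1+\int_0^t\sum_n\kappa_nb_n,\\
V&:=\lambda\,\xi'(t)\,(2\chi-1)+\int_0^t\sum_n\kappa_n\Theta_n .
\end{aligned}
$$

The $n$-th term of the last series has $C^n$ norm at most $2^{-n}$, so $V\in C^\infty$. By (ii) and $\kappa_n\le1/(2T)$, $\rho(t)$ is a probability density with $\rho\ge1/2$. By (iii), $\partial_tz=\rho-1+V$.

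**Step 2.** We show that $\rho$ is the minimizer. On the $n$-th interval, with $\kappa:=\kappa_n\ell_n^2\le\lambda$,
$$z=\chi\,(\lambda+\kappa W_n^+)+(1-\chi)(-\lambda+\kappa W_n^-),\qquad-\lambda+\kappa W_n^-\le0\le\lambda+\kappa W_n^+ .$$
By (i) and (ii), we have $\operatorname{osc}z(t,\cdot)\le2\lambda$, and $z(t,x)-z(t,x')=2\lambda$ whenever $\partial_t\rho(t,x)>0>\partial_t\rho(t,x')$. Outside these intervals, $|z|\le\lambda$ and $\partial_t\rho=0$. Since $\int\partial_t\rho=0$, we obtain $\int z\,\partial_t\rho=\lambda\|\partial_t\rho\|$ for a.e. $t$. As $z$ is compactly supported in time, this means
$$-\iint\rho\,\partial_tz=\lambda\,TV(\rho).$$

If $\sigma$ is admissible, conservation of mass gives
$$\int_\Omega z(t)\,\big(\sigma(t+h)-\sigma(t)\big)\le\lambda\|\sigma(t+h)-\sigma(t)\|.$$
We integrate in $t$, divide by $h$ and let $h\to0$, to get $-\iint\sigma\,\partial_tz\le\lambda\,TV(\sigma)$. Using the convexity of $f$ and $\psi_0\ge0=\psi_0(\rho(0))$, we conclude that
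$$\mathcal F(\sigma)-\mathcal F(\rho)\ge\iint(\rho+V-\partial_tz)(\sigma-\rho)=\iint(\sigma-\rho)=0 .$$

**Step 3.** We choose $N_n$. By (iv), during the $n$-th interval the function $\|\dot\rho\|_{L^r}$ goes $N_n^2$ times from $0$ to a value at least $\kappa_n(|Q|/N_n)^{1/r}$. Its $q$-variation is therefore at least
$$\kappa_n^q\,|Q|^{q/r}\,N_n^{2-q/r}.$$
If $N_n\ge e^{1/\kappa_n}$, this tends to infinity with $n$ whenever $q<2r$. By the assumption on $\Phi$, we can also take $N_n$ so large that $N_n^2\,\Phi(\kappa_n|Q|/N_n)\ge n$. This proves the last claim. $\square$

**Remark 4.3.** The blocks accumulate at a time where the speed tends to zero, and Theorem 3.4 shows that this is unavoidable. The construction uses cut-off functions in an essential way. We do not know whether $\dot\rho$ has bounded variation when $V$ is real-analytic.
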